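# Summary Polynomials on Causal Graphs: The Complexity of Exact Asymmetric Shapley Values for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymmetric Shapley value (ASV) explains a prediction by averaging marginal contributions over the feature orders that respect a causal graph. For data from a Bayesian network on that graph, exact ASVs of decision trees were recently shown to be tractable in the naive Bayes case, leaving richer networks open. We determine how the complexity depends on treewidth by extending the polynomial arithmetic of TreeSHAP-IQ. On rooted forests, a summary polynomial built from products and integrals yields all $n$ ASVs with quadratically many operations per leaf. Polytrees and all networks of bounded treewidth also admit polynomial time. For bounded domains and moral treewidth $t$, the cost is $O(n^{t+4})$ operations per leaf. Under the Strong Exponential Time Hypothesis, this exponent is optimal up to an additive constant, even for one decision tree of depth two. The same lower bound holds for counting linear extensions, which shows that the known $\tilde O(n^{t+3})$ algorithm for that problem is optimal in the same sense.

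## 1 Introduction

Predictions of tree ensembles are commonly explained with the Shapley value (SV), which reveals features in a uniformly random order and credits each with the resulting change in the expected prediction. Many of these orders reveal an effect before its cause. The ASV (Frye, Rowat, and Feige 2020) excludes them and averages over the topological orders of a causal graph.

This restriction breaks the usual tree algorithms. The weight of a coalition now depends on its position in the graph as well as its size. Moreover, the features are dependent, so a decision rule no longer factors into one term per feature.

Companeetz, Cifuentes, and Abriola (2026) proved that exact ASVs of decision trees are nevertheless tractable for naive Bayes networks. They proposed studying the complexity of the ASV whenever the network also serves as the causal graph. We answer this question for tree ensembles in terms of treewidth, with upper and lower bounds whose exponents differ by an absolute constant.

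**Related Work.** TreeSHAP (Lundberg et al. 2020) computes SVs of trees in polynomial time. Linear TreeSHAP (Yu et al. 2022) introduced the summary polynomial, and TreeSHAP-IQ (Muschalik et al. 2024) developed it into a calculus for interactions of any order and arbitrary cardinality-based weights. Wettenstein, Mitchell, and Yu (2026) evaluate such expressions by quadrature. None of these methods handles precedence constraints.

The conditional SV is intractable already for naive Bayes distributions (Van den Broeck et al. 2022). For the ASV on rooted trees, Companeetz et al. group topological orders into equivalence classes. Their running time is polynomial in the number of classes, which can be exponential in $n$. Witter et al. (2026) use equivalence classes for the different do-Shapley value.

Values under precedence constraints go back to Faigle and Kern (1992). They are closely tied to counting linear extensions, which is #P-complete (Brightwell and Winkler 1991). That problem takes quadratically many operations on trees (Atkinson 1990), and time $\tilde O(n^{t+3})$ when the cover graph has treewidth $t$ (Kangas, Koivisto, and Salonen 2020). Eiben et al. (2019) excluded fixed-parameter tractability in $t$ unless FPT = W[1]. We know of no earlier lower bound that matches the exponent up to an additive constant.

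**Contribution.**

1. *Rooted forests* (Section 3.1): A causal summary polynomial that gives all ASVs in two passes over the causal graph.
2. *Bounded treewidth* (Section 3.2): A polynomial-time algorithm for every fixed treewidth, including polytrees of arbitrary degree.
3. *Optimality* (Section 4): A conditional lower bound of $n^{t-O(1)}$, both for the ASV and for counting linear extensions.

## 2 Local Explanations with Causal Knowledge

Let $N=\{1,\dots,n\}$ be a set of features with finite domains, and let $\mathcal G$ be a directed acyclic graph (DAG) on $N$. The random input $X$ follows a Bayesian network on $\mathcal G$,

$$\Pr(X=\xi)=\prod_{j\in N}p_j(\xi_j\mid \xi_{\mathrm{pa}(j)}),$$

with explicitly given rational tables. Fix a model $f$ and an explanation point $x$ of positive probability. For $S\subseteq N$, put $f(S):=\mathbb E[f(X)\mid X_S=x_S]$.

We write $e(\mathcal G)$ for the number of topological orders of $\mathcal G$. These are the linear extensions of the partial order that $\mathcal G$ generates.

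**Definition 1 (ASV, Frye et al. 2020).** With $\pi_{<i}$ denoting the features before $i$ in the order $\pi$,

$$\phi(f,i):=\frac1{e(\mathcal G)}\sum_{\pi\text{ topological}}\big[f(\pi_{<i}\cup\{i\})-f(\pi_{<i})\big].$$

### 2.1 Decision Rules and Summary Polynomials

**Notation.** A tree ensemble with $\ell$ leaves in total is a linear combination of $\ell$ decision rules

$$R(\xi)=\prod_{j\in N}\chi_j(\xi_j).$$

Here $\chi_j$ indicates whether feature $j$ passes all its tests on the path to the leaf. By linearity, it suffices to explain one rule.

Let $q$ be the largest domain size and $\mu$ the total number of table entries. The *family* of $j$ is $\{j\}\cup\mathrm{pa}(j)$. The *skeleton* of $\mathcal G$ is its underlying undirected graph, and the *moral graph* additionally makes each family a clique. The *moral treewidth* is the treewidth of the moral graph. A set is *ancestral* if it contains the parents of all its members. Definition 1 involves only ancestral sets, on which conditioning requires no division.

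**Proposition 1.** *For ancestral $S$,*

$$R(S)=\sum_\xi\ \prod_{j\in N}\chi_j(\xi_j)\prod_{j\in S}\mathbf 1(\xi_j=x_j)\prod_{j\notin S}p_j(\xi_j\mid\xi_{\mathrm{pa}(j)}).$$

**TreeSHAP-IQ.** In the framework of Yu et al. and Muschalik et al., a rule is represented by a product of linear factors, one per feature. An attribution is obtained by removing the factors of the explained features and applying a linear functional. For the SV, this functional is

$$\psi_d\Big(\sum_{k=0}^d c_ky^k\Big):=\frac1{d+1}\sum_{k=0}^d\frac{c_k}{\binom dk}.$$

For general weights, Muschalik et al. keep the product at its full degree $n$, and we do the same. Both works store polynomials by their values at interpolation points. We use that representation in Sections 3.2 and 4.

## 3 Exact Asymmetric Shapley Values for Tree Ensembles

We first treat causal graphs in which every feature has at most one parent, and then general graphs. Appendix A contains the proofs.

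### 3.1 Theoretical Foundation for Rooted Forests

Let $T_u$ be the subtree rooted at $u$, let $h_u:=|T_u|$, and let $\mathrm{ch}(u)$ be the set of children of $u$. For a rule $R$, define

$$\alpha_u:=\chi_u(x_u),\qquad \beta_u:=\mathbb E\Big[\prod_{j\in T_u}\chi_j(X_j)\ \Big|\ X_{\mathrm{pa}(u)}=x_{\mathrm{pa}(u)}\Big].$$

**Definition 2 (Causal Summary Polynomial (CSP)).** The CSP of a feature $u$ and the CSP of the whole forest are

$$G_u(y):=\beta_u+\alpha_uh_u\int_0^y\prod_{c\in\mathrm{ch}(u)}G_c(s)\,ds,\qquad G:=\prod_{r\text{ root}}G_r.$$

If $\mathcal G$ has no edges, then $G=\prod_j(\beta_j+\alpha_jy)$. This is the usual summary polynomial with its coefficients reversed. A subtree without tested features contributes the familiar padding factor $(1+y)^{h_u}$.

For $A\subseteq N$, let $e(A)$ count the linear extensions of the order induced on $A$, and put $\mathrm{vol}(A):=e(A)/|A|!$. The integrals in Definition 2 generate exactly these weights.

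**Proposition 2.** *With $H:=\prod_{j\in N}h_j$,*

$$G(y)=H\sum_{S\text{ ancestral}}R(S)\,\mathrm{vol}(S)\,\mathrm{vol}(N\setminus S)\,y^{|S|}.$$

A factor inside an integral cannot be removed by division, so we remove it by differentiation. Regard the $\beta_u$ as independent indeterminates and set $Q_i:=\partial G/\partial\beta_i$.

**Theorem 1.** *If $\mathcal G$ is a rooted forest, then*

$$\phi(R,i)=h_i\Big(\alpha_i\prod_{c\in\mathrm{ch}(i)}\beta_c-\beta_i\Big)\,\psi_{n-1}(Q_i).$$

*All ASVs of an ensemble can be computed with $O(\ell(n^2+\mu))$ arithmetic operations on rationals of polynomial bit length.*

For example, take three independent uniform bits, the single edge $1\to2$, the rule $R=X_2X_3$, and $x=(1,1,1)$. Then

$$G=(\tfrac12+y+y^2)(\tfrac12+y),\qquad Q_2=y+2y^2,\qquad Q_3=\tfrac12+y+y^2.$$

Theorem 1 gives the ASVs $(0,\tfrac5{12},\tfrac13)$, which agree with the averages over the three topological orders.

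**Implementation.** An upward pass computes all $\beta_u$ and $G_u$. A downward pass transports the functional $\psi_{n-1}$ to every feature, so the polynomials $Q_i$ are never formed. Both recursions are given in Appendix A.3.

### 3.2 Extending to General Causal Graphs

In a general DAG, the descendants of different features overlap, and the recursion for the CSP no longer applies. We instead define a polynomial through its values. This extends the use of order polynomials (Stanley 1986) and inclusion–exclusion (Kangas et al. 2020) from counting orders to averaging marginal contributions.

For an integer $y\ge0$, let $\mathcal T_y$ be the set of maps $\tau:N\to\{1,\dots,y\}$ with $\tau_u<\tau_j$ for every edge $u\to j$. Put $S_i(\tau):=\{j:\tau_j<\tau_i\}$ and

$$Z_i(y):=\sum_{\tau\in\mathcal T_y}\big[R(S_i(\tau)\cup\{i\})-R(S_i(\tau))\big].$$

**Proposition 3.** *$Z_i$ is a polynomial of degree at most $n$, and*

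$$\phi(R,i)=\frac{\sum_{y=0}^n(-1)^{n-y}\binom nyZ_i(y)}{\sum_{y=0}^n(-1)^{n-y}\binom ny|\mathcal T_y|}.$$

Once $\tau_i$ is fixed, whether $j$ belongs to $S_i(\tau)$ depends only on $\tau_j$. Proposition 1 then makes every summand a product of local factors.

**Theorem 2.** *Fix $t$. All ASVs of a tree ensemble can be computed exactly with*

1. *$O(\ell\,q^{t+1}n^{t+4})$ arithmetic operations if the moral treewidth is at most $t$;*
2. *$O(\ell\,\mu^{t+1}n^{t+4})$ arithmetic operations if the skeleton has treewidth at most $t$.*

*All intermediate numbers have polynomial bit length.*

**Complexity.** The bounds for computing all $n$ ASVs are collected below.

| Causal graph | Arithmetic operations |
|---|---|
| Rooted forest | $O(\ell(n^2+\mu))$ |
| Polytree | $O(\ell\mu^2n^5)$ |
| Moral treewidth $t$ | $O(\ell q^{t+1}n^{t+4})$ |

## 4 Optimality of the Exponent

For fixed treewidth and domain size, ordinary inference needs only linearly many operations. One might therefore suspect that the factor $n^t$ in Theorem 2 is avoidable. We show that it is necessary under the Strong Exponential Time Hypothesis (SETH), and give a weaker bound under the Exponential Time Hypothesis (ETH) (Impagliazzo and Paturi 2001).

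The argument reverses the direction of Section 3. We encode a hard problem in a product of linear factors, and then build a partial order that integrates the product. For this purpose, the factors have matrix coefficients.

**Definition 3 (Matrix Summary Polynomial (MSP)).** Let $p>k+m$ be prime. An MSP of length $m$ in $k$ variables is

$$P(s_1,\dots,s_k)=\mathbf e_1^\top(A_m+s_{v_m}B_m)\cdots(A_1+s_{v_1}B_1)\,\mathbf e_1,$$

where $A_j,B_j\in\mathbb F_p^{3\times3}$ and $v_j\in\{1,\dots,k\}$. Its *integral* $I(P)\in\mathbb F_p$ is defined by linearity and

$$I\Big(\prod_vs_v^{d_v}\Big):=\prod_v\frac1{d_v+1}.$$

Thus $I$ is integration over the unit cube, taken modulo $p$. Multipoint interpolation lets each variable represent a whole group of Boolean variables.

**Proposition 4.** *Consider a CNF formula with $\nu$ variables and $d\ge1$ clauses, where $k$ divides $\nu$. Put $D:=2^{\nu/k}$ and $m:=k(2dD+1)$. For every prime $p>k+m$, one can construct in time $O(p^4)$ an MSP of length $m$ in $k$ variables whose integral is the number of satisfying assignments modulo $p$.*

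The main step realizes an arbitrary MSP by an unweighted partial order, with only logarithmic overhead in size.

**Proposition 5.** *Given an MSP $P$, one can construct in time $O(p^{144})$ a DAG $\mathcal G$ with $O(k+m\log p)$ vertices and edges and moral treewidth at most $k+27$, such that*

$$e(\mathcal G)\equiv(k+m)!\,I(P)\pmod p.$$

Several ingredients have precedents. Brightwell and Winkler (1991), Eiben et al. (2019), and Dittmer and Pak (2020) count linear extensions modulo primes. Kravitz and Sah (2021) realize prescribed counts by small orders of width two. Computing with three registers follows Ben-Or and Cleve (1992), and the grouping of Boolean variables follows Pătraşcu and Williams (2010).

**Theorem 3.** *Fix any $t\ge200$. Either of the following would allow counting the satisfying assignments of a CNF formula in time $2^{(1-\varepsilon)\nu}\mathrm{poly}(\nu,d)$ for some $\varepsilon=\varepsilon(t)>0$, and would thus refute SETH:*

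1. *an $O(n^{t-28})$-time algorithm for counting linear extensions of partial orders whose cover graph has treewidth at most $t$;*
2. *an $O(n^{t-29})$-time algorithm for one exact ASV on networks of moral treewidth at most $t$, even with independent uniform binary features and one decision tree of depth two.*

*Under ETH, neither problem can be solved in time $F(t)\,n^{o(t)}$ for any function $F$.*

## 5 Limitations

Our algorithms require finite domains, explicit tables, and a distribution that factors over the causal graph. They explain the additive output of an ensemble before any nonlinear link function. We have not evaluated their running time or floating-point behavior empirically.

The lower bound is conditional and concerns exact values, so it does not restrict additive approximation by sampling. Its constants are not optimized, and it does not determine the best exponent for small treewidth.

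## 6 Conclusion and Future Work

Exact ASVs of tree ensembles are computable in polynomial time on every class of Bayesian networks of bounded treewidth. For binary features and moral treewidth $t$, the optimal exponent is $t\pm O(1)$ under SETH. The precedence constraints alone force this cost, since the lower bound already holds for counting linear extensions.

It remains open whether polytrees admit the quadratic bound obtained for rooted forests. Another question is whether higher derivatives of the CSP define a useful asymmetric interaction index.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Since $S$ is ancestral, summing out the other features in reverse topological order gives

$$\Pr(X_S=x_S)=\prod_{j\in S}p_j(x_j\mid x_{\mathrm{pa}(j)})>0.$$

For $\xi_S=x_S$, dividing $\Pr(X=\xi)$ by this number cancels exactly the factors with $j\in S$. Multiplying by $R(\xi)$ and summing proves the claim. ∎

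### A.2 Proof of Proposition 2

The quantity $\mathrm{vol}$ is multiplicative over mutually incomparable sets. If $A$ has a least element $u$, then $\mathrm{vol}(A)=\mathrm{vol}(A\setminus\{u\})/|A|$. With $H_u:=\prod_{j\in T_u}h_j$, these facts give $\mathrm{vol}(T_u)=1/H_u$ and $e(\mathcal G)=n!/H$.

For ancestral $S$, let $\partial S$ be the set of minimal elements of $N\setminus S$. The complement of $S$ is the disjoint union of the subtrees rooted in $\partial S$. Proposition 1 therefore yields

$$R(S)=\prod_{j\in S}\alpha_j\prod_{u\in\partial S}\beta_u.\tag{1}$$

For a set $S$ that is ancestral within $T_u$, let $R_u(S)$ be the same product formed within $T_u$. We prove by induction that

$$G_u(y)=H_u\sum_SR_u(S)\,\mathrm{vol}(S)\,\mathrm{vol}(T_u\setminus S)\,y^{|S|}.$$

The empty set contributes $\beta_u$. Every other $S$ consists of $u$ and one ancestral set $S_c\subseteq T_c$ for each child $c$. For such a set,

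$$R_u(S)=\alpha_u\prod_cR_c(S_c),\quad \mathrm{vol}(S)=\frac{\prod_c\mathrm{vol}(S_c)}{|S|},\quad \mathrm{vol}(T_u\setminus S)=\prod_c\mathrm{vol}(T_c\setminus S_c).$$

Since $H_u=h_u\prod_cH_c$ and $y^{|S|}/|S|=\int_0^ys^{|S|-1}ds$, the nonempty sets contribute $\alpha_uh_u\int_0^y\prod_cG_c$. This completes the induction, and multiplying over the roots proves the proposition. With $R(S)$ read as the monomial (1), the identity also holds for indeterminate $\beta_u$. ∎

### A.3 Proof of Theorem 1

*The formula.* A set $S$ occurs as $\pi_{<i}$ exactly when it is ancestral and $i\in\partial S$. The number of corresponding orders is

$$e(S)\,e\big(N\setminus(S\cup\{i\})\big)=|S|!\,(n-1-|S|)!\;h_i\,\mathrm{vol}(S)\,\mathrm{vol}(N\setminus S).$$

By (1), the marginal contribution of $i$ is $(\alpha_i\prod_{c\in\mathrm{ch}(i)}\beta_c-\beta_i)\,r_i(S)$, where

$$r_i(S):=\prod_{j\in S}\alpha_j\prod_{u\in\partial S\setminus\{i\}}\beta_u.$$

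Differentiating Proposition 2 gives

$$Q_i(y)=H\sum_{S:\,i\in\partial S}r_i(S)\,\mathrm{vol}(S)\,\mathrm{vol}(N\setminus S)\,y^{|S|}.$$

The formula now follows from $e(\mathcal G)=n!/H$ and $\psi_{n-1}(y^k)=k!(n-1-k)!/n!$.

*Upward pass.* Compute

$$b_u(\xi):=\sum_{\xi'}p_u(\xi'\mid\xi)\,\chi_u(\xi')\prod_{c\in\mathrm{ch}(u)}b_c(\xi').$$

This gives all $\beta_u=b_u(x_{\mathrm{pa}(u)})$ in $O(\mu)$ operations.

Next evaluate Definition 2, multiplying two polynomials at a time. Multiplying polynomials that belong to disjoint groups of $a$ and $b$ features costs $O(ab)$. Each pair of features lies on opposite sides of at most one such product, so all products together cost $O(n^2)$. The integrations cost $O(\sum_uh_u)=O(n^2)$.

*Downward pass.* Define a linear functional $\Lambda_u$ on polynomials of degree at most $h_u-1$. For a root $r$ and for a child $c$ of $u$, put

$$\Lambda_r(P):=\psi_{n-1}\Big(P\prod_{r'\ne r}G_{r'}\Big),\qquad \Lambda_c(P):=\alpha_uh_u\,\Lambda_u\Big(\int_0^yP\prod_{c'\in\mathrm{ch}(u)\setminus\{c\}}G_{c'}\Big).$$

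The chain rule gives $\psi_{n-1}(Q_i)=\Lambda_i(1)$.

Store each functional by its values on monomials, and traverse the binary products in reverse. At a product of groups of sizes $a$ and $b$, the functional for the first group has $a$ values, each a sum of at most $b+1$ terms. The second group is symmetric, and passing through an integral only shifts and rescales the values. This pass therefore also costs $O(n^2)$.

*Bit length.* The numbers $b_u(\xi)$ are probabilities whose denominators divide the product of all table denominators. Every subsequent number has magnitude at most $2^{\mathrm{poly}(n)}$. Its denominator divides $(n!)^{O(n)}$ times the product of the denominators of the $\beta_u$. Summing over the $\ell$ rules finishes the proof. ∎

### A.4 Proof of Proposition 3

Let $z_r$ be the part of $Z_i(r)$ contributed by maps onto $\{1,\dots,r\}$. Each summand depends only on the relative order of the values of $\tau$. Grouping maps by their image gives

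$$Z_i(y)=\sum_{r=1}^nz_r\binom yr.$$

By binomial inversion, the numerator in the proposition is $z_n$. The surjective maps in $\mathcal T_n$ are exactly the topological orders, so $z_n=e(\mathcal G)\,\phi(R,i)$. The same argument with every summand replaced by $1$ shows that the denominator is $e(\mathcal G)$. ∎

### A.5 Proof of Theorem 2

Fix $1\le c\le y\le n$. Give feature $j$ the variable $(\tau_j,\xi_j)$ with $\tau_j\in\{1,\dots,y\}$, and abbreviate $p_j(\xi_j\mid\xi_{\mathrm{pa}(j)})$ by $p_j$. Define

$$\begin{aligned}
C_j&:=\chi_j(\xi_j)\prod_{u\in\mathrm{pa}(j)}\mathbf 1(\tau_u<\tau_j),\\
F_j&:=C_j\big[\mathbf 1(\tau_j<c)\,\mathbf 1(\xi_j=x_j)+\mathbf 1(\tau_j\ge c)\,p_j\big],\\
F'_j&:=C_j\,\mathbf 1(\tau_j=c)\big[\mathbf 1(\xi_j=x_j)-p_j\big].
\end{aligned}$$

For $\tau\in\mathcal T_y$, both $S_i(\tau)$ and $S_i(\tau)\cup\{i\}$ are ancestral. Proposition 1 thus gives

$$Z_i(y)=\sum_{c=1}^y\ \sum_{\tau,\xi}F'_i\prod_{j\ne i}F_j.\tag{2}$$

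*Part 1.* For fixed $t$, a tree decomposition of width $t$ can be found in linear time (Bodlaender 1996). Each factor depends on one family, which is a clique of the moral graph and hence lies in a bag. By duplicating bags, we may assume that there are $O(n)$ bags, that each has at most three neighbors, and that each $F_j$ is assigned to its own bag.

Run the division-free sum–product algorithm in both directions. The message along an edge of the decomposition is the product of the factors on one side, summed over the variables that occur only on that side. A bag has at most $(nq)^{t+1}$ assignments, so all messages cost $O(n(nq)^{t+1})$ operations.

The messages entering the bag of $F_i$ do not involve $F_i$. Multiplying them by $F_i'$ and summing over the bag gives the inner sum of (2). This yields the inner sums for all $i$ within the same bound. There are $O(n^2)$ pairs $(y,c)$ and $\ell$ rules. The numbers $|\mathcal T_y|$ are computed in the same way from the order constraints alone, and Proposition 3 then gives the ASVs.

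*Part 2.* Let the variable of $j$ consist of $\tau_j$ and an assignment to the whole family of $j$. It takes at most $n\mu$ values. For each edge $u\to j$, introduce a factor that checks $\tau_u<\tau_j$ and checks that both copies of $\xi_u$ agree. What remains of $F_j$ and $F_j'$ depends only on the variable of $j$. The skeleton has at most $tn$ edges, so the argument of Part 1 applies to it with $\mu$ in place of $q$.

*Bit length.* Every message is a sum of at most $(n\mu)^n$ products, each using at most one entry from each table. All bit lengths are therefore polynomial. ∎

### A.6 Proof of Proposition 4

Split the Boolean variables into $k$ equal groups, and number the assignments of each group by $1,\dots,D$. For a clause $C$, let $\gamma_{C,v,u}=1$ if assignment $u$ of group $v$ satisfies no literal of $C$, and let it be $0$ otherwise. Over $\mathbb F_p$, define

$$P_{C,v}(s):=\sum_{u=1}^D\gamma_{C,v,u}\,\omega_u\prod_{u'\ne u}(s-u'),\qquad \omega_u:=\prod_{u'\ne u}(u-u')^{-1}.$$

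Then $P_{C,v}(u)=\gamma_{C,v,u}$. On $\{1,\dots,D\}^k$, the polynomial

$$\Phi(s):=\prod_C\Big(1-\prod_{v=1}^kP_{C,v}(s_v)\Big)$$

is therefore the indicator of the satisfying assignments. Its degree in each variable is at most $E:=dD$.

Choose $K(s)=\sum_{j=0}^E\kappa_js^j$ such that

$$\sum_{j=0}^E\frac{\kappa_j}{i+j+1}=\sum_{u=1}^Du^i\qquad(0\le i\le E).$$

By Cauchy's determinant formula, the determinant of this system is a quotient of products of integers between $1$ and $2E+1$. As $p>2E+1$, the system is solvable. Put $P:=\Phi\prod_vK(s_v)$. Checking each monomial of $\Phi$ gives

$$I(P)=\sum_{u\in\{1,\dots,D\}^k}\Phi(u),$$

which is the required count.

It remains to write $P$ as an MSP. Use three registers $(z_1,z_2,z_3)$, initially $(1,0,0)$. Process each clause $C$ as follows.

1. Copy $z_1$ to $z_2$.
2. For each $v$, perform the simultaneous updates
$$(z_2,z_3)\leftarrow\big((s_v-u)z_2,\ (s_v-u)z_3+\gamma_{C,v,u}\,\omega_u z_2\big)$$
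for $u=1,\dots,D$, followed by $(z_2,z_3)\leftarrow(z_3,0)$. This multiplies $z_2$ by $P_{C,v}(s_v)$.
3. Replace the registers by $(z_1-z_2,0,0)$.

After all clauses, $z_1=\Phi$. For each $v$, now apply $z_3\leftarrow s_vz_3+\kappa_jz_1$ for $j=E,\dots,0$, followed by $(z_1,z_3)\leftarrow(z_3,0)$. This multiplies $z_1$ by $K(s_v)$.

Each update is a matrix of the form $A+s_vB$. After the copying and resetting steps are absorbed into neighboring factors, the length is $kdD+k(E+1)=m$. The construction uses $O(p^3)$ field operations. ∎

### A.7 Proof of Proposition 5

We first construct orders of width two that multiply prescribed matrices modulo $p$. We then attach the elements that carry the variables.

**Bands.** A *band* is a sequence of nonempty integer intervals $[l_i,u_i]$ for $0\le i\le T$. We require $l_0=u_0=0$ and $l_T=u_T$, and that each endpoint increases by $0$ or $1$ at every step.

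Take a chain $a_1<a_2<\cdots$ with $T-l_T$ elements and a chain $b_1<b_2<\cdots$ with $l_T$ elements. Whenever both elements exist, impose

$$b_{l_i}<a_{i-l_i+1},\qquad a_{i-u_i}<b_{u_i+1}.\tag{3}$$

In an interleaving of the chains, let $\eta_i$ count the $b$-elements among the first $i$ elements. The first relation in (3) is equivalent to $\eta_i\ge l_i$, and the second to $\eta_i\le u_i$. If an element in a relation does not exist, the corresponding inequality holds automatically.

Hence the linear extensions correspond to the paths $\eta_i\in[l_i,u_i]$ with increments in $\{0,1\}$. The path $\eta_i=l_i$ shows that the relations are acyclic.

Call $\eta_i-l_i$ the *state* at time $i$. Each step has a transfer matrix that acts on column vectors indexed by states. Starting from twelve states, we use three moves.

- Keeping both endpoints fixed gives the matrix $U$ with ones on the diagonal and subdiagonal and zeros elsewhere.
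- Increasing both endpoints gives $U^\top$.
- Increasing only the lower endpoint and then only the upper endpoint gives $C^\top C$, where $C$ is the $11\times12$ bidiagonal matrix of ones. Over every field, $C$ is surjective and $C^\top$ is injective, so $C^\top C$ has rank $11$.

**Lemma 1.** *Every singular matrix in $\mathbb F_p^{12\times12}$ is, modulo $p$, the transfer matrix of a band segment of length $O(\log p)$. After preprocessing in time $O(p^{144})$, such a segment can be found in time polynomial in $\log p$.*

*Proof.* We use two published results.

- For $w\ne4$, the unipotent $w\times w$ Jordan block and its transpose generate $\mathrm{SL}_w(\mathbb Z)$ (Gow and Tamburini 1993).
- For fixed $w\ge3$ and a fixed finite generating set of $\mathrm{SL}_w(\mathbb Z)$, the Cayley graphs of the groups $\mathrm{SL}_w(\mathbb F_p)$ form an expander family. This follows from Kazhdan's property (T); see Lubotzky (1994).

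Let $\Gamma:=\mathrm{SL}_{12}(\mathbb F_p)$. For every $V\subseteq\Gamma$ and $g\in\Gamma$, we have $|g^{-1}V\setminus V|=|gV\setminus V|$. Hence there is an absolute $\delta>0$ such that, whenever $|V|\le|\Gamma|/2$, some $g\in\{U,U^\top\}$ satisfies $|gV\setminus V|\ge\delta|V|$.

The set $V_j$ of products of at most $j$ factors $U,U^\top$ therefore exceeds half of $\Gamma$ for some $j=O(\log p)$. For any $g\in\Gamma$, the sets $V_j$ and $gV_j^{-1}$ then intersect, so $g\in V_{2j}$. Since $|\Gamma|<p^{143}$, breadth-first search finds these products within the preprocessing time.

By Gaussian elimination, a matrix of rank $r<12$ has the form $g\,\mathrm{diag}(I_r,0)\,g'$ with invertible $g,g'$. Rescaling the last column of $g$ and the last row of $g'$ puts both in $\Gamma$ without changing the product. Thus every matrix of rank $11$ lies in $\Gamma\,C^\top C\,\Gamma$. Finally, $\mathrm{diag}(I_r,0)$ is a product of $12-r$ diagonal matrices of rank $11$. ∎

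**Marked segments.** A *marked segment* consists of twelve consecutive $U$-steps. Suppose it starts at time $i$ with lower endpoint $l$. Every path has placed at most $i-l$ of the $a$-elements at its start, and at least $i-l+1$ at its end. So every path places the *marked element* $a_{i-l+1}$ within the segment. If it does so in state $\sigma\in\{0,\dots,11\}$, the marked element has position $i+1+\sigma$.

Cutting paths at this placement gives $U^{12}=YX$, where the integer $12\times12$ matrices $X$ and $Y$ count the two parts. Both are invertible modulo $p$, since $\det U=1$.

Let $\Delta:=\mathrm{diag}(0,\dots,11)$. If each path is weighted by the position of the marked element plus a constant $c$, the transfer matrix becomes

$$Y(\Delta+\lambda I_{12})X,\qquad\lambda=i+1+c.\tag{4}$$

Let $J$ be the $12\times6$ matrix with columns $\mathbf e_{2r}+\mathbf e_{2r+1}$ for $0\le r\le5$, where coordinates are indexed by states. The columns of $J$ and $(\Delta+\lambda I_{12})J$ together form a basis, because they split into $2\times2$ blocks of determinant $1$. For any prescribed $6\times6$ matrices $M^{\mathrm{lo}}$ and $M^{\mathrm{hi}}$, there is consequently a $6\times12$ matrix $W$ with

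$$WJ=M^{\mathrm{lo}},\qquad W(\Delta+\lambda I_{12})J=M^{\mathrm{hi}}.\tag{5}$$

Preceded by $X^{-1}J$ and followed by $WY^{-1}$, the segment thus acts on $\mathbb F_p^6$ as $M^{\mathrm{lo}}$ without weights and as $M^{\mathrm{hi}}$ with the weights in (4). If $c$ is increased by one, it acts as $M^{\mathrm{hi}}+M^{\mathrm{lo}}$.

**The band for $P$.** We use two marked segments for each factor $A_j+s_{v_j}B_j$. For both, take $c=j-1$ in (4). Writing vectors of $\mathbb F_p^6$ as pairs $(z,z')$ of vectors in $\mathbb F_p^3$, prescribe the following maps.

| Segment | $M^{\mathrm{lo}}(z,z')$ | $M^{\mathrm{hi}}(z,z')$ |
|---|---|---|
| $2j-1$ | $(z,0)$ | $(0,z)$ |
| $2j$ | $(A_jz',0)$ | $(B_jz-A_jz',0)$ |

Let $W_r$ be the matrix from (5) for segment $r$. Join segments $r$ and $r+1$ by a segment with transfer matrix $X^{-1}JW_rY^{-1}$. This matrix has rank at most six, so Lemma 1 applies. The starting time of segment $r$ is known before $W_r$ is chosen, so the band can be built from left to right.

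The band begins with eleven steps that increase only the upper endpoint. They produce a nonzero vector in $\mathbb F_p^{12}$, which a segment of rank one maps to $X^{-1}J(\mathbf e_1,0)$. Here $\mathbf e_1\in\mathbb F_p^3$ is the vector from Definition 3.

The band ends with eleven steps that increase only the lower endpoint. They apply a nonzero row vector. A preceding segment of rank at most one turns this row vector into $(\mathbf e_1^\top,0)W_{2m}Y^{-1}$. The total length is $O(m\log p)$.

**The graph.** Start from the cover relations of the band, directed upward, and add:

- $k$ *anchors* $o_1,\dots,o_k$;
- a *hub*, with an edge from every anchor and an edge to every minimal element of the band;
- $2m$ *floaters* $g_1,\dots,g_{2m}$, with an edge from $g_r$ to the marked element of segment $r$, and an edge $o_{v_j}\to g_{2j-1}$ for each $j$.

An element of the band covers at most two others. The resulting DAG $\mathcal G$ therefore has the claimed size, and the preprocessing in Lemma 1 dominates the construction time.

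**Counting the orders.** In a topological order, call a floater *low* if it precedes the hub and *high* otherwise. Fix the set $L$ of low floaters. The parts before and after the hub can then be ordered independently.

The first part consists of the anchors and $L$. If $d_v$ low floaters are attached to $o_v$, this part is a rooted forest with

$$\frac{(k+|L|)!}{\prod_v(d_v+1)}\tag{6}$$

topological orders, by the formula in Appendix A.2.

For the second part, fix a linear extension of the band and insert the high floaters in order of increasing index. All previously inserted floaters precede the current marked element, since the marked elements form a chain. The number of places for $g_r$ is thus the position of its marked element within the band plus the number of earlier high floaters. These are the weights in (4). Modulo $p$, the number of orders of the second part is therefore given by the product of the transfer matrices, weighted at the high floaters and unweighted at the low ones.

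Suppose that each of the first $j-1$ pairs of floaters contains exactly one high floater. Then pair $j$ acts on $(z,0)$ as follows.

| $g_{2j-1}$ | $g_{2j}$ | Result |
|---|---|---|
| low | low | $(0,0)$ |
| low | high | $(B_jz,0)$ |
| high | low | $(A_jz,0)$ |
| high | high | $(-A_jz+A_jz,0)=(0,0)$ |

In the last row, $g_{2j}$ has $j$ earlier high floaters rather than $j-1$, so its segment acts as $M^{\mathrm{hi}}+M^{\mathrm{lo}}$.

If some pair does not contain exactly one high floater, the first such pair makes the contribution of $L$ vanish modulo $p$. Every remaining $L$ has $m$ elements and selects $A_j$ or $B_j$ from each factor of $P$. It selects $B_j$ exactly when the floater attached to $o_{v_j}$ is low, so the corresponding monomial is $\prod_vs_v^{d_v}$. Multiplying by (6) and summing over $L$ gives

$$e(\mathcal G)\equiv(k+m)!\,I(P)\pmod p.$$

**Treewidth.** For each time $i$, form a bag from the existing elements of

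$$\{b_j:l_i\le j\le u_i+1\}\ \cup\ \{a_j:i-u_i\le j\le i-l_i+1\}.$$

It has at most $26$ elements. All four index bounds are nondecreasing in $i$, so each element occurs in consecutive bags.

Any two consecutive elements of a chain share a bag. Each relation in (3) lies in bag $i$, together with the chain predecessor of its upper element. Every cover relation is a chain relation or one of the relations (3), and an element covers at most one element of each chain. Hence every family within the band lies in a bag.

Add the anchors and the hub to all bags. For each floater, attach a copy of a bag containing the band family of its marked element, and add the floater to that copy. Every family of $\mathcal G$ now lies in a bag of size at most $k+28$. The moral treewidth is therefore at most $k+27$. ∎

### A.8 Proof of Theorem 3

*Part 1.* Put $k:=t-27\ge173$. Add fewer than $k$ unused variables so that $k$ divides $\nu$. This multiplies the count by a known power of two. Let $D$ and $m$ be as in Proposition 4.

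By Bertrand's postulate, there are $k$ distinct primes in $(k+m,\,2^k(k+m)]$. Each exceeds $D$, so their product exceeds $2^\nu$. Each is also at most $D\cdot\mathrm{poly}(\nu,d)$.

For each prime, Propositions 4 and 5 give a DAG with $n\le D\cdot\mathrm{poly}(\nu,d)$ vertices and moral treewidth at most $t$. Its cover graph is a subgraph of its moral graph. Since $(k+m)!$ is invertible modulo $p$, the number of linear extensions determines the number of satisfying assignments modulo $p$. The Chinese remainder theorem then recovers that number exactly.

With the assumed algorithm, the total time is

$$(D^{144}+D^{k-1})\,\mathrm{poly}(\nu,d)=2^{(1-1/k)\nu}\,\mathrm{poly}(\nu,d).$$

*Part 2.* We compute $e(\mathcal G)$ for each of these DAGs from $O(n)$ ASVs. Insert the edges one at a time, obtaining $\mathcal G_0,\mathcal G_1,\dots,\mathcal G$ with $e(\mathcal G_0)=n!$. All these graphs have moral treewidth at most $t$.

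Suppose that $\mathcal G_j$ adds the edge $u\to v$. On $\mathcal G_{j-1}$, take independent uniform features in $\{-1,1\}$, the point $x=(1,\dots,1)$, and the depth-two tree $f(X)=X_uX_v$. Then $f(S)=\mathbf 1(u,v\in S)$, and hence

$$\phi(f,v)=\Pr(u\text{ precedes }v)=\frac{e(\mathcal G_j)}{e(\mathcal G_{j-1})}.$$

These ratios determine $e(\mathcal G)$. The assumed algorithm computes all of them in time $O(n\cdot n^{t-29})=O(n^{k-1})$, so the analysis of Part 1 applies.

*The bound under ETH.* Given an $F(t)\,n^{o(t)}$ algorithm for either problem, the same reductions take time $2^{(144+o(k))\nu/k}\,\mathrm{poly}(\nu,d)$ for each fixed $k$. Choosing $k$ large solves 3-SAT in time $O(2^{\delta\nu})$ for every $\delta>0$, contradicting ETH. ∎
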